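\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gb}{\overline{\mathcal{G}}_T}
\newcommand{\Eb}{\overline{E}_T}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\title{Sharp Bounds on Catastrophic Forgetting for Non-Convex SGD: Beyond Uniform Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng et al.\ recently bounded the expected forgetting of continual SGD on bounded, Lipschitz, $\beta$-smooth non-convex losses. With $T$ tasks, $N$ updates and $n$ samples per task, learning rate $c/s$ at step $s$, and $a=c\beta$, their statistical term has order $(TN)^{a/(1+a)}/(Tn)$. The exponent goes back to Hardt, Recht and Singer. Under the same assumptions, we replace the numerator by $\min\{(TN)^{a/(1+a)},(TNd\ln(ed))^{a/(1+2a)}\}$, where $d$ is the number of parameters. This is a polynomial improvement in every fixed dimension, and it is new even for the generalization gap of a single task. We also prove lower bounds. They determine the worst case up to logarithmic factors for all $d\ge5$, all $T$, and all $N,n$ above a constant. Under an explicit sample-size condition, the exponent $a/(1+2a)$ is exact in each fixed dimension $d\ge5$, and $a/(1+a)$ is exact when the dimension is unrestricted. We obtain corresponding results for learning rates that restart at each task, and we show that uniform stability cannot give the improved rate.
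\end{abstract}

\section{Introduction}
A model trained on tasks in sequence tends to lose accuracy on the earlier ones \cite{mccloskey}. Zheng et al.\ \cite{zheng} analyze this catastrophic forgetting in continual learning (CL) for SGD on general smooth losses. They split expected forgetting $F_T$ into an intra-task generalization gap (IGG), a cross-task generalization gap (CGG), and empirical forgetting (EF). Uniform stability controls the two gaps, and the average cumulative gradient alignment $\Gb$ controls EF. Their main non-convex result \cite[Theorem 9]{zheng} is thus an upper bound on $F_T+\Gb$. It comes with no lower bound.

In this work, we improve that bound and show how far it can be improved. The argument of \cite{hardt,zheng} charges $1/n$ for each of the first $m$ updates, because later training may amplify any one of them to a change of order one. A model with $d$ parameters, however, cannot overfit all of these samples at once. Up to logarithms, their joint contribution is at most $\sqrt{dm}/n$. We therefore apply uniform convergence to the samples visited early and stability to the rest. For the converse, we build a loss on which SGD records about $d$ statistics of the early samples and amplifies them at the largest rate that smoothness permits.

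Table~\ref{tab} lists the results. As an example, fix $d$ and $T$, let the learning rate decay continuously, and train for a constant number of epochs, so that $N\asymp n$. Stability gives $n^{-1/(1+a)}$, and uniform convergence gives about $n^{-1/2}$. Our bound is $n^{-(1+a)/(1+2a)}$, which is smaller than both for every $a>0$. At $a=1$, the rate improves from $n^{-1/2}$ to $n^{-2/3}$.

\begin{table}[t]
\centering
\caption{Orders for non-convex losses under intra-task decay (ID) and continuous decay (CD). Here $\cB(X,q)=\min\{X^{a/(1+a)},(qX)^{a/(1+2a)}\}$ and $\tilde d=d\ln(ed)$. The conditions for the lower bounds, and the CGG results under ID, are in Section~\ref{sec:analysis}.}
\label{tab}
\begin{tabular}{llccc}
\toprule
LR & Quantity & Zheng et al.\ \cite{zheng} & Our upper bound & Our lower bound\\
\midrule
ID & IGG & $\frac{N^{a/(1+a)}}{n}$ & $\frac{\cB(N,\tilde d)}{n}$ & $\frac{\cB(N,d/\ln d)}{n}$\\[1.5ex]
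CD & Mean CGG & $\frac{(TN)^{a/(1+a)}}{Tn}$ & $\frac{\cB(TN,\tilde d)}{Tn}$ & $\frac{\cB(TN,d/\ln d)}{Tn}$\\[1.5ex]
CD & $F_T+\Gb$ & $\frac{\ln T}{TN}+\frac{(TN)^{a/(1+a)}}{Tn}$ & $\frac{\ln T}{TN}+\frac{\cB(TN,\tilde d)}{Tn}$ & $\frac{\ln T}{TN}+\frac{\cB(TN,d/\ln d)}{Tn}$\\
\bottomrule
\end{tabular}
\end{table}

The paper makes three contributions.
\begin{itemize}
\item We bound the IGG and CGG for arbitrary learning rates. The bound implies the non-convex gap bounds of \cite{zheng} and lowers their exponent in every fixed dimension.
\item We prove lower bounds on the expected gaps themselves. We also show that uniform stability keeps the old exponent already in dimension five.
\item We determine the worst case of $F_T+\Gb$ under continuous decay up to logarithmic factors, uniformly in the number of tasks (Theorem~\ref{thm:main}).
\end{itemize}

\section{Related Work}
\textbf{Theory of forgetting.}
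Linear models are analyzed in \cite{evron,lin} and, under random task orderings, in \cite{sk}. Cao et al.\ \cite{cao} bound a parameter-distance notion of forgetting for single-pass SGD on convex losses. These results do not cover general non-convex losses.

\textbf{Generalization of non-convex SGD.}
Hardt et al.\ \cite{hardt} proved the single-task rate $N^{a/(1+a)}/n$ through uniform stability \cite{bousquet}. The refinements in \cite{kl,ma} use further structure, such as curvature at initialization or homogeneity. Nikolakakis et al.\ \cite{niko} prove matching generalization bounds for convex losses, and list a lower bound for Lipschitz smooth non-convex losses as open. Theorem~\ref{thm:igg} gives one for sampling with replacement.

Zhang et al.\ \cite{zhang} give a lower bound of order $N^a/n^{1+a}$ on uniform stability. Their arXiv version also states the upper bound $16L^2\ln(n)N^a/n^{1+a}$ for $N>n$. At $N=2n$ this is $O(\ln n/n)$, so Theorem~\ref{thm:igg} shows that it cannot hold as stated.

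\textbf{Origins of the techniques.}
The split into early and late updates is from \cite{hardt}, and summing perturbations over samples for a fixed index sequence is used in \cite{niko}. Liu et al.\ \cite{liu} use stability to localize the output near its mean before applying a complexity bound. We do this separately for each dyadic block of first-visit times. Storing sample information in the iterates is a known device in non-smooth convex lower bounds \cite{koren,ssk}, and amplification by negative curvature is used in \cite{zhang}. Our construction also relies on random Fourier features \cite{rr} and two classical theorems on smooth functions \cite{wells,ll}.

The closest work is \cite{zheng}, from which we take the setting, the decomposition, and the EF upper bound. We go further in three ways: (1) we bound the gaps directly, which lowers the exponent; (2) we treat the previous tasks jointly, using that they share the same $d$ parameters; and (3) we prove lower bounds.

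\section{Preliminary}
\subsection{Continual Learning Setting}
There are $T\ge2$ tasks. Task $\tau$ has a dataset $S_\tau$ of $n$ i.i.d.\ examples from $\mathcal D_\tau$, and the datasets are independent. We number the updates globally, so task $\tau$ occupies the steps $I_\tau=\{(\tau-1)N+1,\dots,\tau N\}$. Step $s\in I_\tau$ picks an example $z$ of $S_\tau$ by an independent uniform index and sets
\[
W_s=W_{s-1}-\eta_s\nabla f(W_{s-1};z)\in\R^d .
\]
The initialization $W_0$ is independent of the data and the indices, the rates $\eta_s\ge0$ are deterministic, and $w_\tau=W_{\tau N}$. Under \emph{intra-task decay} (ID), the $t$-th step of each task has rate $c/t$. Under \emph{continuous decay} (CD), $\eta_s=c/s$. We write $R_{\mathcal D_i}$ and $R_{S_i}$ for the population and empirical risks of task $i$.

\begin{definition}[\textbf{Forgetting, gaps and alignment} \cite{zheng}]
For $i\le j$, let $\gamma_{j,i}=\E[R_{\mathcal D_i}(w_j)-R_{S_i}(w_j)]$. Let
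\[
F_T=\frac1{T-1}\sum_{i<T}\E[R_{\mathcal D_i}(w_T)-R_{\mathcal D_i}(w_i)],\qquad
\Eb=\frac1{T-1}\sum_{i<T}\E[R_{S_i}(w_T)-R_{S_i}(w_i)],
\]
\[
\Gb=\frac1{T-1}\sum_{i<\tau\le T}\ \sum_{s\in I_\tau}\eta_s\,
\E\langle\nabla R_{S_i}(W_{s-1}),\nabla R_{S_\tau}(W_{s-1})\rangle .
\]
\end{definition}

\subsection{Algorithmic Stability}
The uniform stability $\epsilon_{j,i}$ is the supremum of $\E[f(w_j;z)-f(w_j';z)]$ over $z$ and over pairs of runs whose datasets differ in one example of task $i$. It satisfies $|\gamma_{j,i}|\le\epsilon_{j,i}$ \cite[Theorems 1 and 4]{zheng}. Throughout, we work under the hypothesis of \cite[Theorem 9]{zheng}.

\begin{assumption}\label{ass}
For each $z$, the loss $f(\cdot;z):\R^d\to[0,1]$ is $L$-Lipschitz and $\beta$-smooth, the latter meaning that its gradient is $\beta$-Lipschitz.
\end{assumption}

The numbers $c,\beta,L>0$ are arbitrary but fixed, and $a=c\beta$. The constants $C$ and $N_0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $(c,\beta,L)$. We write $\sup_{\mathcal P_d}$ for the supremum over all losses on $\R^d$ satisfying Assumption~\ref{ass}, all task distributions, and all initializations.

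\section{Theoretical Analysis}\label{sec:analysis}
We start from the decomposition of \cite{zheng}:
\begin{equation}\label{eq:dec}
F_T=\Eb+\frac1{T-1}\sum_{i<T}(\gamma_{T,i}-\gamma_{i,i}).
\end{equation}
Two quantities govern the gaps:
\[
\nu(m)=\min\{m,\ n\lceil m/N\rceil\},\qquad
P_j(m)=\prod_{s=m+1}^{jN}(1+\beta\eta_s).
\]
The first bounds the number of distinct examples picked in $m$ steps. The second bounds the amplification of a perturbation between step $m$ and the end of task $j$. We also put
\[
\tilde d=d\ln(ed),\qquad
\Lambda=1+\ln\Big(1+4L^2\sum_{s\le TN}\eta_s\Big),\qquad
\cB(X,q)=\min\big\{X^{\frac a{1+a}},(qX)^{\frac a{1+2a}}\big\}.
\]
Our upper bounds on the gaps all follow from the next theorem, which is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:gen}
Let the learning rates be arbitrary, and let $1\le\ell\le j\le T$.

(a) For every integer $0\le m\le\ell N$,
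\[
\sum_{i\le\ell}|\gamma_{j,i}|\le\frac1n\min\big\{\nu(m),\,6\sqrt{d\Lambda\nu(m)}\big\}
+\frac{2L^2}{\beta n}\big(P_j(m)-P_j(\ell N)\big).
\]

(b) Suppose $H,a>0$ are such that $2L^2\eta_sP_j(s)\le Hs^{-1-a}$ for all $s\le\ell N$. Then, with $C_a$ depending only on $a$,
\[
\sum_{i\le\ell}|\gamma_{j,i}|\le\frac{C_a}{n}\big(H\tilde d^{\,a}\big)^{\frac1{1+2a}}.
\]
\end{theorem}

\begin{remark}\label{rem:shift}
Since $w_{i-1}$ is independent of the later data and indices, the theorem applies equally to the run that starts at task $i$. Take $\ell=1$ for that run, bound the minimum in (a) by $m$, and optimize $m$. Under ID or CD this gives
\[
|\gamma_{j,i}|\le\frac1n\sum_{s\in I_i}\min\{1,2L^2\eta_sP_j(s)\}.
\]
The bounds in \cite[Theorems 3 and 6]{zheng} are integral majorants of this sum. Theorem~\ref{thm:gen} is therefore never weaker as a bound on the gaps, constants included.
\end{remark}

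\subsection{Intra-Task Generalization Gap}
Under CD, the IGG of a task $i\ge2$ is already $O(1/(in))$ \cite{zheng}, and the first task is trained as under ID. We therefore state the result for ID. Theorems~\ref{thm:igg} and~\ref{thm:cgg} are proved in Appendix~\ref{app:gaps}.

\begin{theorem}\label{thm:igg}
Under ID, $|\gamma_{i,i}|\lesssim\cB(N,\tilde d)/n$ for every $i$. If $d\ge5$, $N,n\ge N_0$ and $n\ge N^{2a/(1+2a)}$, then
\[
\sup_{\mathcal P_d}\gamma_{i,i}\gtrsim\frac{\cB(N,d/\ln d)}{n}.
\]
\end{theorem}

\begin{remark}
The case $i=1$ is ordinary single-task SGD. In the stated range, its worst-case generalization gap has order $N^{a/(1+2a)}/n$ for each fixed $d\ge5$. The rate of \cite{hardt} is attained once $d/\ln d\ge N^{a/(1+a)}$.
\end{remark}

\subsection{Cross-Task Generalization Gap}
One expression describes all training lengths. Let $M_0=N$ under ID and $M_0=jN$ under CD, so that $\eta_s=c/s$ for $s\le M_0$. For $q\in[1,\infty]$, define
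\begin{equation}\label{eq:theta}
\Theta_j(q)=\max_{1\le m\le M_0}\ \min\big\{\nu(m),\ \sqrt{q\,\nu(m)},\ P_j(m)\big\}.
\end{equation}
The three entries are the limits set by the number of samples seen, the capacity of the model, and the amplification that remains.

\begin{theorem}\label{thm:cgg}
The following upper bounds always hold. The lower bounds hold for $d\ge5$ and $N,n\ge N_0$.

(a) Under ID, for $i\le T$ and $j=T-i+1$,
\[
\Theta_j(d/\ln d)\lesssim n\sup_{\mathcal P_d}\gamma_{T,i}\le n\sup_{\mathcal P_d}|\gamma_{T,i}|
\lesssim\min\big\{\Theta_j(d\Lambda),\ \cB(N(eN)^{T-i},\tilde d)\big\}.
\]

(b) Under CD,
\[
\Theta_T(d/\ln d)\lesssim n\sup_{\mathcal P_d}\sum_{i<T}\gamma_{T,i}\le n\sup_{\mathcal P_d}\sum_{i<T}|\gamma_{T,i}|
\lesssim\min\big\{\Theta_T(d\Lambda),\ \cB(TN,\tilde d)\big\}.
\]
\end{theorem}

\begin{remark}
We have $\Theta_j(d\Lambda)\le\sqrt{\Lambda\ln d}\;\Theta_j(d/\ln d)$, and $\Lambda$ grows only like $\ln\ln N$ in the training length. When $d$ is unrestricted, both sides have order $\Theta_j(\infty)$. Under ID with $d$ and $T$ fixed, the exponent of $N$ in \cite{zheng} is $\min\{aj/(1+a),1\}$. Ours is $\min\{aj/(1+2a),1/2\}$.
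\end{remark}

A better estimate of uniform stability could not have produced these rates.

\begin{proposition}\label{prop:stab}
Under ID with $d\ge5$ and $N,n\ge N_0$, we have $\sup_{\mathcal P_d}\epsilon_{j,1}\gtrsim\Theta_j(\infty)/n$. In particular, $\sup_{\mathcal P_d}\epsilon_{1,1}\gtrsim N^{a/(1+a)}/n$ in the range of Theorem~\ref{thm:igg}.
\end{proposition}

\subsection{Empirical Forgetting}
The second-order term in \cite{zheng} is an estimate of
\[
Q_T=\frac{\beta L^2}{2(T-1)}\sum_{\tau=2}^T(\tau-1)\sum_{s\in I_\tau}\eta_s^2 .
\]
Direct summation gives $Q_T\asymp T$ under ID and $Q_T\asymp\ln T/(TN)$ under CD. The first claim below is the two-sided form of \cite[Theorem 7]{zheng}. The second shows that this term cannot be reduced in order. Both are proved in Appendix~\ref{app:ef}.

\begin{theorem}\label{thm:ef}
We have $|\Eb+\Gb|\le Q_T$. Under ID or CD, there is a one-dimensional problem with all $\gamma_{j,i}=0$ and $\Eb+\Gb\gtrsim Q_T$.
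\end{theorem}

\subsection{Forgetting in Expectation}
We now state the main result. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. The following upper bounds hold for all $T\ge2$ and $N,n,d\ge1$. The lower bounds hold for $d\ge5$ and $N,n\ge N_0$.

(a) Under ID,
\[
F_T\le-\Gb+Q_T+\frac Cn\,\cB(N,\tilde d)
+\frac Cn\min\bigg\{\frac{\cB(N(eN)^{T-1},\tilde d)}{T},\ \sqrt{\frac{d\Lambda\min\{N,n\}}{T}}\bigg\}.
\]
Moreover, $\Theta_T(d/\ln d)/(Tn)\lesssim\sup_{\mathcal P_d}(F_T-\Eb)\lesssim\Theta_T(d\Lambda)/n$.

(b) Under CD,
\begin{equation}\label{eq:main}
F_T\le-\Gb+Q_T+\frac{C}{Tn}\min\Big\{(TN)^{\frac a{1+a}},\ (\tilde d\,TN)^{\frac a{1+2a}}\Big\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:two}
\frac{\ln T}{TN}+\frac{\Theta_T(d/\ln d)}{Tn}\ \lesssim\ \sup_{\mathcal P_d}\,(F_T+\Gb)\ \lesssim\ \frac{\ln T}{TN}+\frac{\Theta_T(d\Lambda)}{Tn}.
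\end{equation}
If $n\ge\min\{N,(TN)^{2a/(1+2a)}\}$, then $\Theta_T(q)\asymp\cB(TN,q)$ for all $q\ge1$.
\end{theorem}

The theorem has three consequences.

(1) Under the last condition, \eqref{eq:main} is optimal up to constant factors for each fixed $d\ge5$, and also when $d$ is unrestricted. In particular, a bound that ignores the dimension cannot improve the order of \cite[Theorem 9(b)]{zheng} in this range.

(2) Part (a) does not need the restriction $2cL^2(eN)^{a(T-1)}<N$ of \cite[Theorem 9(a)]{zheng}. With $d,N,n$ fixed, its CGG term is $O(\sqrt{\ln T/T})$, whereas the mean of the stability bounds in \cite{zheng} tends to $N/n$.

(3) Under ID, the term $Q_T$ does not vanish, and Theorem~\ref{thm:ef} shows that it is unavoidable. The gain in (a) therefore concerns $F_T-\Eb$, the difference between population and empirical forgetting. Under CD with $N\ge n$, the term that we improve is the leading one.

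\section{Conclusion}
We lowered the exponent in the non-convex forgetting bound of \cite{zheng} from $a/(1+a)$ to $a/(1+2a)$ in fixed dimension, with no added assumption. Our lower bounds describe how the worst case moves between the two exponents as the dimension grows.

\textbf{Limitation.}
Logarithmic gaps remain for growing $d$ and for very long training. The lower bounds on the gaps require $d\ge5$, and their constants are very small. Under ID, our bounds on $F_T-\Eb$ differ by a further factor $T$. We do not improve the convex results of \cite{zheng}. Their convex IGG and CGG bounds are attained within a factor of two by $f(w;\xi)=L\xi w$ with a uniform sign $\xi$; see also \cite{niko}.

\appendices
\section{Preliminaries}
Besides the inequalities of Hoeffding, McDiarmid and Efron--Stein \cite{blm}, we use three published results.

\emph{Dudley's inequality} \cite[Corollary 13.2]{blm}. Let $Y$ be a separable process with $\ln\E e^{\lambda(Y(w)-Y(w'))}\le\lambda^2\varrho(w,w')^2/2$ for all $\lambda>0$. Then
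\[
\E\sup_w\,(Y(w)-Y(w^\circ))\le12\int_0^{\Delta/2}\sqrt{\ln\mathcal N(u)}\,du,
\]
where $\mathcal N$ is the packing number for the metric $\varrho$ and $\Delta=\sup_w\varrho(w,w^\circ)$.

\emph{Wells' extension theorem} \cite{wells}, \cite[Theorem 3.4]{alm}. Let $h$ and $G$ be a real function and a vector field on a subset of a Hilbert space. Suppose that, for all $b,b'$ in the subset,
\begin{equation}\label{eq:whitney}
|h(b')-h(b)-\langle G(b),b'-b\rangle|\le A\|b'-b\|^2,\qquad \|G(b')-G(b)\|\le A\|b'-b\|.
\end{equation}
Then $h$ extends to a $C_0A$-smooth function whose gradient equals $G$ on the subset. The constant $C_0$ is absolute.

\emph{Lasry--Lions regularization} \cite{ll}. A bounded $A$-Lipschitz function on a Hilbert space is within uniform distance $\delta$ of an $A$-Lipschitz, $C(A,\delta)$-smooth function. The constant does not depend on the space.

We also record some elementary facts. The function $\nu$ is nondecreasing. For positive integers $K$ and $m$,
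\begin{equation}\label{eq:nu}
\nu(Km)\le K\nu(m),\qquad \frac{\min\{m,N\}}{n}\le\frac{2m}{\nu(m)},
\end{equation}
where the second bound uses $\lceil m/N\rceil\le2\max\{1,m/N\}$. Under ID or CD, the inequalities $t-t^2/2\le\ln(1+t)\le t$ give
\begin{equation}\label{eq:P}
(m'/m)^a\lesssim P_j(m)/P_j(m')\le(m'/m)^a\qquad(1\le m\le m'\le M_0).
\end{equation}

\begin{lemma}\label{lem:uc}
Let $z_1,\dots,z_\nu$ be independent, fix signs $\varsigma_l$ and a point $w^\circ\in\R^d$, and let $Y(w)=\sum_l\varsigma_l(\E f(w;z_l)-f(w;z_l))$.

(i) $\E\sup_{\|w-w^\circ\|\le r}Y(w)\le6\sqrt{d\nu(1+\ln(1+4Lr))}$.

(ii) For any random vector $W$, which may depend on the $z_l$, we have $\E Y(W)\le C\sqrt{d\nu\ln(e+L^2\E\|W-w^\circ\|^2)}$ with $C$ absolute.
\end{lemma}

\begin{proof}
(i) By Hoeffding's lemma, Dudley's inequality applies with $\varrho(w,w')=\sqrt\nu\min\{1,L\|w-w'\|\}$. For $t\in(0,1)$, the packing number of the ball at scale $\sqrt\nu\,t/2$ is at most $(1+4Lr/t)^d\le((1+4Lr)/t)^d$. Since $\E Y(w^\circ)=0$, the expected supremum is at most
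\[
6\sqrt{d\nu}\int_0^1\sqrt{\ln((1+4Lr)/t)}\,dt .
\]
Jensen's inequality gives (i).

(ii) For integers $p\ge0$, let $\Xi_p$ be the supremum in (i) with $r=2^p/L$. Then $\E\Xi_p\le C\sqrt{d\nu(p+1)}$. McDiarmid's inequality gives $\Pr(\Xi_p>\E\Xi_p+t)\le e^{-2t^2/\nu}$, so $\E(\Xi_p-\E\Xi_p-\sqrt{\nu p})_+\le e^{-2p}\sqrt\nu$. Let $\hat p$ be the least $p\ge0$ with $L\|W-w^\circ\|\le2^p$. Then
\[
Y(W)\le C\sqrt{d\nu(\hat p+1)}+\sqrt{\nu\hat p}+\sum_{p\ge0}(\Xi_p-\E\Xi_p-\sqrt{\nu p})_+ .
\]
Use $\hat p+1\le C\ln(e+L^2\|W-w^\circ\|^2)$, take expectations, and apply Jensen's inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:gen}}\label{app:upper}
Let $\cI$ consist of $W_0$ and all sampled indices. Given $\cI$, the examples are independent and have their original laws. Let $l$ range over the $\ell n$ sample positions of the first $\ell$ tasks. If $l$ belongs to task $i$, let $\varsigma_l$ be the sign of $\gamma_{j,i}$, and put $Y_l=\varsigma_l(R_{\mathcal D_i}(w_j)-f(w_j;z_l))$. Then $|Y_l|\le1$ and
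\[
n\sum_{i\le\ell}|\gamma_{j,i}|=\E\sum_lY_l .
\]

Put $b_s=2L^2\eta_sP_j(s)$ for $s\le\ell N$, put $b_s=0$ otherwise, and let $B_l=\sum_{s\text{ picks }l}b_s$. Let $w_j^{(l)}$ be the output when $z_l$ is replaced by an independent copy. A step that picks $l$ increases the distance between the two runs by at most $2L\eta_s$. Any other step multiplies it by at most $1+\beta\eta_s$. Moreover, $\E[f(w_j^{(l)};z_l)\mid\cI]=\E[R_{\mathcal D_i}(w_j)\mid\cI]$. Hence
\begin{equation}\label{eq:one}
L\|w_j-w_j^{(l)}\|\le B_l,\qquad |\E[Y_l\mid\cI]|\le B_l .
\end{equation}

(a) Let $J$ be the set of positions picked in the first $m$ steps. It is determined by $\cI$, and $|J|\le\nu(m)$. We always have $\|w_j-W_0\|\le L\sum_s\eta_s$. Lemma~\ref{lem:uc}(i) and $|Y_l|\le1$ give
\[
\E\Big[\sum_{l\in J}Y_l\,\Big|\,\cI\Big]\le\min\big\{\nu(m),6\sqrt{d\Lambda\nu(m)}\big\}.
\]
By \eqref{eq:one}, the other positions contribute at most $\sum_{s>m}b_s$. This sum telescopes to the second term of the claim, because $\beta\eta_sP_j(s)=P_j(s-1)-P_j(s)$.

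(b) Let $m_*=(H^2/\tilde d)^{1/(1+2a)}$, so that
\[
Hm_*^{-a}=(\tilde d\,m_*)^{1/2}=(H\tilde d^{\,a})^{1/(1+2a)}.
\]
For each $\mu\in\{1,2,4,\dots\}$ with $\mu\le m_*$, let $J_\mu$ be the set of positions first picked at a step in $[\mu,2\mu)$. The remaining positions are picked only at steps $s>m_*$. By \eqref{eq:one}, they contribute at most $\sum_{s>m_*}b_s\le(1+1/a)Hm_*^{-a}$.

Fix $\mu$, and condition on $\cI$ and on all examples outside $J_\mu$. Let $w^\circ$ be the conditional mean of $w_j$. The Efron--Stein inequality, applied to each coordinate, and \eqref{eq:one} bound the conditional mean of $L^2\|w_j-w^\circ\|^2$ by $\Sigma_\mu=\sum_{l\in J_\mu}B_l^2$. Since $|J_\mu|\le2\nu(\mu)$, Lemma~\ref{lem:uc}(ii) and Jensen's inequality give
\begin{equation}\label{eq:block}
\E\sum_{l\in J_\mu}Y_l\le C\sqrt{d\,\nu(\mu)\ln(e+\E\Sigma_\mu)} .
\end{equation}
Two distinct steps pick the same position with probability $1/n$ if they belong to the same task, and never otherwise. Within one task, $\sum_{s\ge\mu}b_s\le C_aH\mu^{-1-a}\min\{\mu,N\}$. Together with \eqref{eq:nu}, this yields
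\[
\E\Sigma_\mu\le\sum_{s\ge\mu}b_s^2+\frac{C_aH\mu^{-1-a}\min\{\mu,N\}}{n}\sum_{s\ge\mu}b_s
\le C_a\,\tilde d\,\Big(\frac{m_*}{\mu}\Big)^{1+2a}\frac{\mu}{\nu(\mu)} .
\]
We have $\nu(\mu)\le\mu$ and $\nu(\mu)\ln(\mu/\nu(\mu))\le\mu$. Thus \eqref{eq:block} is at most $C_a[\tilde d\mu(1+\ln(m_*/\mu))]^{1/2}$. The sum over dyadic $\mu\le m_*$ is at most $C_a(\tilde d\,m_*)^{1/2}$. \qed

\section{The Lower-Bound Construction}\label{app:lower}
This appendix proves the following statement.

\begin{proposition}\label{prop:lower}
Consider ID or CD, and let $d\ge5$, $N,n\ge N_0$ and $j\le T$. There is a problem in $\mathcal P_d$ such that
\[
n\sum_{i\le\ell}\gamma_{j,i}\gtrsim\Theta_j(d/\ln d)\qquad\text{for all $\ell\le j$ with $\ell N\ge M_0/4$.}
\]
If $j\ge2$, the same problem satisfies $n\sum_{i<j}(\gamma_{j,i}-\gamma_{i,i})\gtrsim\Theta_j(d/\ln d)$.
\end{proposition}

The parameter will be $w=(u,v,x,y)\in\R\times\R\times\R^k\times\R^D$. The scalars $u$ and $v$ act as clocks. During an early window, $x$ accumulates the examples. Next, $y$ leaves the origin in a direction that encodes $x$, and it grows at rate $\beta$. During a final window, a term switches on that decodes this direction and rewards the recorded examples.

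\subsection{Encoding and Decoding}
Write $[t]=\max\{-1,\min\{1,t\}\}$.

\begin{lemma}\label{lem:code}
For each $\delta\in(0,1)$ there is $C_\delta$ with the following property. For every $k\ge1$ there are $D\le C_\delta k\ln(ek)$, with $D=2$ if $k=1$, a map $\Phi$ from $\R^k$ to the unit sphere of $\R^D$, and functions $g_1,\dots,g_k:\R^D\to\R$ and $h:\R^k\times\R^D\to\R$, such that:

(i) $h$ and all $g_p$ are bounded by $C_\delta$, $C_\delta$-Lipschitz and $C_\delta$-smooth;

(ii) $|g_p(\Phi(x))-[x_p]|\le2\delta$ for all $x$ and $p$;

(iii) $h(x,y)=0$ if $\|y\|\ge1$, and $\nabla h(x,t\Phi(x))=(0,(1-t)_+\Phi(x))$ for all $t\ge0$.
\end{lemma}

\begin{proof}
\emph{The map $\Phi$.} We first find a $(6/\delta)$-Lipschitz map from $[-1,1]^k$ to the sphere such that
\begin{equation}\label{eq:sep}
\|x-x'\|\ge\delta\ \Longrightarrow\ \|\Phi(x)-\Phi(x')\|\ge\delta/2 .
\end{equation}
For $k=1$, take $(\cos x,\sin x)$. Otherwise, let $q\ge k$, draw $\theta_1,\dots,\theta_q$ independently from $N(0,4\delta^{-2}I_k)$, and set
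\[
\Phi(x)=q^{-1/2}\big(\cos\langle\theta_l,x\rangle,\sin\langle\theta_l,x\rangle\big)_{l\le q}.
\]
A standard Gaussian $q\times k$ matrix has norm at most $\sqrt q+\sqrt k+t$ with probability at least $1-e^{-t^2/2}$. So, with probability at least $1-e^{-q/2}$, both $\Phi$ and $\psi(b)=\langle\Phi(b),\Phi(0)\rangle=q^{-1}\sum_l\cos\langle\theta_l,b\rangle$ are $(6/\delta)$-Lipschitz.

If $\|b\|\ge\delta$, then $\E\psi(b)\le e^{-2}$, and Hoeffding's inequality gives $\Pr(\psi(b)>1/2)\le e^{-q/32}$. The set $\{b\in[-2,2]^k:\|b\|\ge\delta\}$ contains a $(\delta/24)$-net of size at most $(1+96\sqrt k/\delta)^k$. By a union bound, for some $q\le C_\delta k\ln(ek)$ there is a realization with the stated Lipschitz bound and with $\psi\le3/4$ on this set. Since $\|\Phi(x)-\Phi(x')\|^2=2-2\psi(x-x')$, this proves \eqref{eq:sep}. Extend $\Phi$ from the cube to $\R^k$ by clipping each coordinate of its argument.

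\emph{The functions $g_p$.} The function
\[
y\mapsto\min_{x'\in[-1,1]^k}\big\{x'_p+(4/\delta)\|y-\Phi(x')\|\big\}
\]
is $(4/\delta)$-Lipschitz. By \eqref{eq:sep}, its value at $\Phi(x)$ lies between $[x_p]-\delta$ and $[x_p]$. Clip it to $[-1,1]$ and apply Lasry--Lions regularization with error $\delta$.

\emph{The function $h$.} At points $b=(x,t\Phi(x))$ with $t\in[0,1]$, prescribe $h=-(1-t)^2/2$ and $G=(0,(1-t)\Phi(x))$. Where $\|y\|\ge1$, prescribe $h=0$ and $G=0$. Two points of the first kind satisfy $|t-t'|\le\|b-b'\|$ and
\begin{align*}
h(b')-h(b)-\langle G(b),b'-b\rangle&=-\tfrac12(t'-t)^2+\tfrac12(1-t)t'\|\Phi(x)-\Phi(x')\|^2,\\
\|G(b')-G(b)\|&\le|t-t'|+\|\Phi(x)-\Phi(x')\| .
\end{align*}
A point of the first kind has distance at least $1-t$ from $\{\|y\|\ge1\}$, which handles mixed pairs. Hence \eqref{eq:whitney} holds with $A$ depending only on $\delta$, and Wells' theorem gives a $C_\delta$-smooth extension. The extension and its gradient vanish on $\{\|y\|\ge1\}$. Every point is within distance $1$ of that set, so both are bounded by $C_\delta$.
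\end{proof}

\subsection{The Loss and Its Trajectory}
Fix a smooth even function $V_0$ that equals $t^2/2$ on $[-5,5]$, is nondecreasing on $[0,\infty)$, and is constant on $[6,\infty)$. Let $V=\omega V_0$. For $0<\sigma\le r\le1$, define $U$ by $U(0)=0$ and
\[
U'(t)=\begin{cases}
\beta t/2,&0\le t\le2\sigma,\\
\beta(t-\sigma),&2\sigma\le t\le r+\sigma,\\
\beta r,&r+\sigma\le t\le6r,\\
\beta(4r-t/2)_+,&t\ge6r .
\end{cases}
\]
Choose $\omega,r>0$ depending only on $(c,\beta,L)$. We take them so small that $\omega c\le1/10$, that $|V''|\le\beta/2$, and that $V(u)+V(v)+U(\|y\|)$ is $(L/2)$-Lipschitz with values in $[0,1/4]$.

Let $K=2^{\lceil16/(c\omega)\rceil}$, $M=jN$ and $M_1=M-\lceil M_0/4\rceil$. For an integer $m\ge1$ with $4Km\le M_0$, define the writing and reading windows
\[
\cW=\{m+1,\dots,Km\},\qquad\cR=\{M_1+1,\dots,M\}.
\]
Under either schedule,
\begin{equation}\label{eq:win}
8/\omega\le\sum_{s\in\cW}\eta_s\le c\ln K,\qquad c/4\le\sum_{s\in\cR}\eta_s\le c .
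\end{equation}

Fix smooth cutoffs with values in $[0,1]$ as follows.
\begin{itemize}
\item $\chi$ is $0$ outside $[1,4]$ and $1$ on $[2,3]$.
\item $\chi_1$ is $0$ on $(-\infty,4]$ and $1$ on $[5,\infty)$.
\item $\chi_2$ is $0$ on $(-\infty,1]$ and $1$ on $[1+\omega c/8,\infty)$.
\item $\chi_3$ is $0$ on $(-\infty,2r]$ and $1$ on $[3r,\infty)$.
\end{itemize}
Let $\varphi$ be smooth and compactly supported, with $\varphi(t)=t$ on $[-1,1]$. For examples $\xi\in\{0,\pm e_1,\dots,\pm e_k\}$, define
\begin{align}
\Gamma_p(w)&=\chi(u)\varphi(x_p)+\chi_2(v)\chi_3(\|y\|)\,g_p(y/\|y\|),\qquad p\le k,\notag\\
f(w;\xi)&=\tfrac12-V(u)-V(v)-U(\|y\|)-\kappa\sigma^2\chi_1(u)\,h(x/\sigma,y/\sigma)-\kappa\langle\xi,\Gamma(w)\rangle .\label{eq:loss}
\end{align}
Initialize with $x_0=0$, $y_0=0$, $u_0=\prod_{s\le m}(1+\omega\eta_s)^{-1}$ and $v_0=\prod_{s\le M_1}(1+\omega\eta_s)^{-1}$.

We will fix $\delta$ first and $\kappa$ second. Until then, $C$ depends on neither, and $C_\delta$ depends only on $(c,\beta,L,\delta)$. In particular, no constant depends on $k$, $m$ or $\sigma$.

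\begin{lemma}\label{lem:traj}
If $\kappa>0$ is small enough in terms of $(c,\beta,L,\delta)$, then $f$ satisfies Assumption~\ref{ass}. Moreover, the following hold for every sequence of picked examples $\xi^{(1)},\xi^{(2)},\dots$

(i) If $s\le m$ or $Km\le s\le M_1$, then $\Gamma$ and its derivative vanish at $W_s$. In particular, steps $s\le M$ outside $\cW\cup\cR$ do not depend on the picked example.

(ii) $x_s=x_{s-1}+\kappa\eta_s\chi(u_{s-1})\xi^{(s)}$ for $s\le M_1$.

(iii) There is $C_*=C_*(c,\beta,L,\kappa)$ such that, if $P_j(m)\ge C_*/\sigma$, then $|\Gamma_p(W_M)-[x_{Km,p}/\sigma]|\le3\delta$ for all $p$.
\end{lemma}

\begin{proof}
\emph{Admissibility.} The last two terms of \eqref{eq:loss} have values, gradients and almost-everywhere Hessians of norm at most $C_\delta\kappa$. Here we use that $\sigma\le1$ and that $\xi$ has at most one nonzero coordinate. Thus $f\in[0,1]$ is $L$-Lipschitz for small $\kappa$.

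The Hessian of $U(\|y\|)$ has eigenvalues $U''(t)$ and $U'(t)/t$ at $t=\|y\|$. Their absolute values are at most $\beta$ everywhere, and at most $\beta/2$ if $t\le\sigma$ or $t\ge2r$. In these two regions, $\|\nabla^2f\|\le\beta/2+C_\delta\kappa\le\beta$. If $\sigma<t<2r$, the last two terms of \eqref{eq:loss} do not depend on $y$. There $\nabla^2f$ is block diagonal, with a $y$-block of norm at most $\beta$ and a remaining block of norm at most $\beta/2+C_\delta\kappa$. Since $\nabla f$ is Lipschitz and $\|\nabla^2f\|\le\beta$ almost everywhere, $f$ is $\beta$-smooth.

\emph{The clocks.} While a clock lies in $(0,1]$, each step multiplies it by exactly $1+\omega\eta_s$. Hence $u_m=1$ and $v_{M_1}=1$. On $[1,5]$ its speed, meaning its increment divided by $\eta_s$, is at least $\omega-C_\delta\kappa\ge\omega/2$. Beyond $5$ its speed is nonnegative. By \eqref{eq:win}, $u_s\ge5$ for $s\ge Km$, and $\chi_2(v_M)=1$. This proves (i).

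\emph{Writing.} Let $s\le M_1$, so that the term containing $\chi_2$ is inactive. While $u_{s-1}\le4$, the term containing $h$ is inactive too. In this phase $y$ stays at $0$, and (ii) holds because $\|x\|\le\kappa c\ln K\le1$. Once $u_{s-1}>4$, we have $\chi(u_{s-1})=0$. Lemma~\ref{lem:code}(iii) and induction then show that $x$ stays equal to $x_{Km}$ and that $y_s=t_s\Phi(x_{Km}/\sigma)$, where
\[
t_s=t_{s-1}+\eta_s\big(U'(t_{s-1})+\kappa\chi_1(u_{s-1})(\sigma-t_{s-1})_+\big).
\]
This completes (ii).

\emph{Amplification.} For $Km<s\le M_1$ we have $\chi_1(u_{s-1})=1$. The sequence $t_s$ is nondecreasing, and $\eta_s\le c$. Suppose that $t_{M_1}<4r$, and sort these steps by the value of $t_{s-1}$.
\begin{itemize}
\item On $[0,2\sigma)$ the speed is at least $\kappa\sigma$, provided $\kappa\le\beta/2$. The rates of these steps sum to at most $2/\kappa+c$.
\item On $[2\sigma,r+\sigma)$ each step multiplies $t-\sigma$ by $1+\beta\eta_s$. The product of these factors is at most $(1+a)r/\sigma$.
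\item On $[r+\sigma,4r)$ the speed is $\beta r$. The rates of these steps sum to at most $3/\beta+c$.
\end{itemize}
Including the two windows through \eqref{eq:win}, we get
\[
P_j(m)\le K^ae^{2\beta/\kappa+3+3a}(1+a)r/\sigma .
\]
For large $C_*$ this contradicts the hypothesis of (iii). Hence $t_{M_1}\ge4r$.

\emph{Reading.} As long as $\|y\|\ge3r$, a step in $\cR$ multiplies $y$ by a scalar at least $1$ and adds a vector of norm at most $C_\delta\kappa\eta_s$. By \eqref{eq:win} and induction, $\|y\|\ge3r$ throughout $\cR$ if $\kappa$ is small, and $y/\|y\|$ moves by at most $C_\delta\kappa$ in total. Therefore $\Gamma_p(W_M)=g_p(y_M/\|y_M\|)$ is within $C_\delta\kappa\le\delta$ of $g_p(\Phi(x_{Km}/\sigma))$. Lemma~\ref{lem:code}(ii) gives (iii).
\end{proof}

We will compare $u$ with the ideal clock given by $\bar u_m=1$ and $\bar u_s=\bar u_{s-1}+\eta_sV'(\bar u_{s-1})$. It also reaches $5$ within $\cW$. Its first value that is at least $2$ is at most $2.2$, and its speed on $[2,3]$ is at most $3\omega$. Hence
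\begin{equation}\label{eq:plateau}
\sum_{s\in\cW:\ \bar u_{s-1}\in[2,3]}\eta_s\ \ge\ \frac1{4\omega}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:lower}}
Let every task have the uniform distribution on $\{\pm e_1,\dots,\pm e_k\}$, and write $\xi_l$ for the example at position $l$. Since $\E\xi_l=0$,
\begin{equation}\label{eq:gapid}
n\gamma_{\tau,i}=\kappa\sum_{l\text{ in task }i}\E\langle\xi_l,\Gamma(w_\tau)\rangle .
\end{equation}
Put $\nu=\nu(m)$, $\rho=\sqrt\delta$ and $\sigma=\kappa/(\rho\sqrt{k\nu})$. Then $\sigma\le r$ for small $\kappa$. In Steps 1--4 we assume
\begin{equation}\label{eq:need}
4Km\le M_0,\qquad k\le\nu,\qquad P_j(m)\ge C_*/\sigma .
\end{equation}

\emph{Step 1: moments.} Let $J$ be the set of positions picked in $\cW$, so that $|J|\le K\nu$. Define
\[
Z=\sum_{l\in J}\xi_l,\qquad
\bar x_s=\kappa\sum_{t=m+1}^s\eta_t\chi(\bar u_{t-1})\xi^{(t)},\qquad
\bar x=\bar x_{Km}=\kappa\sum_{l\in J}A_l\xi_l .
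\]
Here $A_l\ge0$ is the sum of $\eta_t\chi(\bar u_{t-1})$ over the steps $t\in\cW$ that pick $l$. It depends only on the indices $\cI$. Conditioning on $\cI$ and using \eqref{eq:plateau} gives
\begin{equation}\label{eq:mom1}
\E\langle Z,\bar x\rangle=\kappa\,\E\sum_lA_l\ge\frac{\kappa}{4\omega},\qquad \E Z_p^2\le\frac{K\nu}{k}.
\end{equation}
For $s\in\cW$, let $n_s$ count the other steps of $\cW$ that pick the same position as $s$. By \eqref{eq:nu}, it is binomial with mean at most $\min\{Km,N\}/n\le2Km/\nu$. Since $m/\nu\ge1$,
\[
\E\sum_lA_l^4\le(c/m)^4\sum_{s\in\cW}\E(1+n_s)^3\le C\nu^{-3}.
\]
By Cauchy--Schwarz, $\E(\sum_lA_l^2)^2\le C\nu^{-2}$. Using $k\le\nu$, we obtain for all $s\in\cW$ and $p\le k$
\begin{equation}\label{eq:mom2}
\E\|\bar x_s\|^2\le\frac{C\kappa^2}{\nu},\qquad
\E\langle\bar x,e_p\rangle^4\le\kappa^4\,\E\Big[\frac1k\sum_lA_l^4+\frac3{k^2}\Big(\sum_lA_l^2\Big)^2\Big]\le\frac{C\kappa^4}{(k\nu)^2}.
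\end{equation}

\emph{Step 2: the true clock.} Let $\varepsilon_s=|u_s-\bar u_s|+\|x_s-\bar x_s\|$, so that $\varepsilon_m=0$. By \eqref{eq:loss}, the speed of $u$ differs from $V'(u)$ by at most $C_\delta\kappa(\|x\|+\sigma^2)$. With Lemma~\ref{lem:traj}(ii), this gives
\[
\varepsilon_s\le(1+C_\delta\eta_s)\varepsilon_{s-1}+C_\delta\kappa\eta_s(\|\bar x_{s-1}\|+\sigma^2),\qquad s\in\cW .
\]
Unroll the recursion and apply Minkowski's inequality, \eqref{eq:win}, \eqref{eq:mom2} and $\sigma^2\le\sigma\le\kappa/(\rho\sqrt\nu)$. The result is
\begin{equation}\label{eq:err}
\big(\E\|x_{Km}-\bar x\|^2\big)^{1/2}\le C_\delta\kappa^2/\sqrt\nu .
\end{equation}

\emph{Step 3: the recorded examples.} Clipping is $1$-Lipschitz and satisfies $|[t]-t|\le t^2$. Lemma~\ref{lem:traj}(iii) therefore gives
\[
\Big|\Gamma_p(W_M)-\frac{\langle\bar x,e_p\rangle}{\sigma}\Big|
\le3\rho^2+\frac{\langle\bar x,e_p\rangle^2}{\sigma^2}+\frac{|\langle x_{Km}-\bar x,e_p\rangle|}{\sigma}.
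\]
Multiply by $|Z_p|$, sum over $p$, and take expectations. By Cauchy--Schwarz and \eqref{eq:mom1}--\eqref{eq:err}, the first two terms contribute at most $C\rho^2\sqrt{k\nu}$, and the third at most $C_\delta\kappa\sqrt{k\nu}$. Hence
\begin{equation}\label{eq:signal}
\E\langle Z,\Gamma(W_M)\rangle\ge\sqrt{k\nu}\,\Big(\frac{\rho}{4\omega}-C\rho^2-C_\delta\kappa\Big).
\end{equation}

\emph{Step 4: all other terms.} Let $\mathcal V$ be one of the two windows, let $t\in\mathcal V$, and fix $\cI$. Let $l$ be any position if $\mathcal V=\cW$, and any position outside $J$ if $\mathcal V=\cR$. Replace $\xi_l$ by another example, and call the new run $W'$. By Lemma~\ref{lem:traj}(i), the runs agree until $\mathcal V$ begins. At a common point, the gradients for two examples differ by at most $C_\delta\kappa$. By \eqref{eq:win}, the amplification within $\mathcal V$ is at most $C$. Thus
\begin{equation}\label{eq:short}
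\|W_t-W'_t\|\le C_\delta\kappa\sum_{s\in\mathcal V,\ s\text{ picks }l}\eta_s .
\end{equation}
If the replacement is an independent copy, then $\E[\langle\xi_l,\Gamma(W'_t)\rangle\mid\cI]=0$. Each $\Gamma_p$ is $C_\delta$-Lipschitz, so $|\E[\langle\xi_l,\Gamma(W_t)\rangle\mid\cI]|$ obeys the bound in \eqref{eq:short} with another $C_\delta$. Summed over $l$, these bounds total at most $C_\delta\kappa$.

We apply this twice. First take $t=M$. If $\ell N\ge M_0/4$, the first $\ell$ tasks contain $J$, so \eqref{eq:gapid} gives
\[
n\sum_{i\le\ell}\gamma_{j,i}\ge\kappa\,\E\langle Z,\Gamma(W_M)\rangle-C_\delta\kappa^2 .
\]
When $j\ge2$, this includes $\ell=j-1$.

Next let $j\ge2$. No task meets both windows. Under ID they lie in tasks $1$ and $j$, and under CD they are more than $M/2\ge N$ steps apart. If step $iN$ is in neither window, then $\gamma_{i,i}=0$ by Lemma~\ref{lem:traj}(i). Otherwise, the estimate above applies with $t=iN$ to every position of task $i$. Hence $n\sum_{i<j}|\gamma_{i,i}|\le C_\delta\kappa^2$.

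Now fix $\rho$ so that $C\rho^2\le\rho/(8\omega)$ in \eqref{eq:signal}, and then fix $\kappa$ small enough. Both depend only on $(c,\beta,L)$. Both quantities in the proposition are then at least $\kappa\rho\sqrt{k\nu}/(16\omega)$.

\emph{Step 5: choice of $k$ and $m$.} Let $k_d$ be the largest integer such that $2+k+D\le d$ for all $k\le k_d$, with $D$ from Lemma~\ref{lem:code}. Since $d\ge5$, we have $k_d\ge1$ and $k_d\gtrsim d/\ln d$. The loss ignores any unused coordinates. Put
\[
\phi(m)=\min\{\nu(m),\sqrt{k_d\nu(m)}\},\qquad\Theta=\Theta_j(k_d)\gtrsim\Theta_j(d/\ln d).
\]
Let $m_1$ be the least integer with $\phi(m_1)\ge\Theta$. It is at most the maximizer in \eqref{eq:theta}, so $m_1\le M_0$ and $P_j(m_1)\ge\Theta$. For a large constant integer $K_1\ge4K$, take
\[
m=\lfloor m_1/K_1\rfloor,\qquad k=\min\{k_d,\nu(m)\}.
\]
Evaluating \eqref{eq:theta} at $K_1^2$ and using \eqref{eq:P} shows that $\Theta\ge K_1$ once $N_0$ is large. Then $m_1\ge K_1$, so $m\ge1$ and $m_1\le2K_1m$. By \eqref{eq:nu}, the minimality of $m_1$, and \eqref{eq:P},
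\[
\frac{\Theta}{2K_1}\le\phi(m)=\sqrt{k\nu}<\Theta,\qquad P_j(m)\ge C^{-1}K_1^a\Theta ,
\]
where $C$ does not depend on $K_1$. So \eqref{eq:need} holds if $K_1$ is large enough, and Step 4 completes the proof. \qed

\section{Intra-Task and Cross-Task Generalization Gaps}\label{app:gaps}
\begin{lemma}\label{lem:theta}
Let $X=N(eN)^{j-1}$ under ID and $X=jN$ under CD. Then $P_j(m)\le(X/m)^a$ for $1\le m\le M_0$, and $\Theta_j(q)\le\cB(X,q)$. Under CD, or if $j=1$, the condition $n\ge\min\{N,X^{2a/(1+2a)}\}$ implies $\Theta_j(q)\gtrsim\cB(X,q)$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:P} and $\prod_{t\le N}(1+a/t)\le(eN)^a$. A minimum is at most any weighted geometric mean, so
\[
\min\{m,(X/m)^a\}\le X^{a/(1+a)},\qquad\min\{\sqrt{qm},(X/m)^a\}\le(qX)^{a/(1+2a)}.
\]
This proves the second claim.

For the third, let $\theta=\cB(X,q)\ge1$ and $\mu=\max\{\theta,\theta^2/q\}$. The definition of $\cB$ gives $(X/\mu)^a\ge\theta$ and $\mu\le X^{2a/(1+2a)}$. Hence $m=\lceil\mu\rceil$ satisfies $m\le X=M_0$ and $\nu(m)=m$. By \eqref{eq:P}, all three entries of \eqref{eq:theta} are $\gtrsim\theta$ at this $m$.
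\end{proof}

\subsection{Proof of Theorems~\ref{thm:igg} and~\ref{thm:cgg}}
Under ID we may assume $i=1$. For the upper bounds, this follows from Remark~\ref{rem:shift}. For the lower bounds, give the earlier tasks a single additional example whose loss is constant.

Let $\ell=M_0/N$, $\phi(m)=\min\{\nu(m),\sqrt{d\Lambda\nu(m)}\}$ and $\Theta=\Theta_j(d\Lambda)\ge1$. We apply Theorem~\ref{thm:gen}(a). If $\phi<P_j$ on all of $\{1,\dots,M_0\}$, choose $m=M_0$, which gives the bound $6\phi(M_0)/n\le6\Theta/n$. Otherwise, choose the least $m\ge1$ with $\phi(m)\ge P_j(m)$. Then $P_j(m)\le\Theta$. Also $\phi(m)\le2\Theta$, because either $m=1$ and $\phi(m)=1$, or $\phi(m)\le2\phi(m-1)\le2\Theta$. In all cases,
\[
n\sum_{i\le\ell}|\gamma_{j,i}|\le(12+2L^2/\beta)\,\Theta_j(d\Lambda).
\]
By Lemma~\ref{lem:theta}, the right side is $\lesssim X^{a/(1+a)}$. The same lemma lets us apply Theorem~\ref{thm:gen}(b) with $H=2cL^2X^a$, which bounds the left side by $C(\tilde dX)^{a/(1+2a)}$. This proves the upper bounds.

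The lower bounds in Theorem~\ref{thm:cgg} are Proposition~\ref{prop:lower}, with $\ell=1$ under ID and $\ell=T-1$ under CD. The lower bound in Theorem~\ref{thm:igg} is the case $j=1$, combined with Lemma~\ref{lem:theta}. \qed

\subsection{Proof of Proposition~\ref{prop:stab}}
Use the loss \eqref{eq:loss} with $k=1$ and $\sigma=\kappa c/(Km)$, where $\delta$ and $\kappa$ are fixed below. Choose $m$ as in Step 5 above, with $\phi=\nu$ and $\Theta=\Theta_j(\infty)\le n$. Then $m\le n$, $m\asymp\Theta$, $4Km\le M_0$ and $P_j(m)\ge C_*/\sigma$.

In the first run, let all examples be $0$. In the second, change one example of task $1$ to $1$. Couple the indices, and put $\Delta=\Gamma(W'_M)-\Gamma(W_M)$. Since $f(w;0)-f(w;1)=\kappa\Gamma(w)$, we have $\kappa\E\Delta\le2\epsilon_{j,1}$.

By \eqref{eq:short}, the event that the changed example is not picked in $\cW$ contributes at least $-C_\delta\kappa/n$ to $\E\Delta$. Its complement has probability at most $Km/n$. On the complement, Lemma~\ref{lem:traj} gives $x_{Km}=0$, $x'_{Km}\ge0$ and $\Delta\ge[x'_{Km}/\sigma]-6\delta$.

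Suppose that the first pick of the changed example in $\cW$ occurs at a step $s$ with $\bar u_{s-1}\in[2,3]$. Then $u'_{s-1}=\bar u_{s-1}$, so $x'_{Km}\ge\kappa\eta_s\ge\sigma$. By \eqref{eq:plateau}, there are at least $m/(4\omega c)$ such steps. Each is the first pick with probability at least $(1-1/n)^{Km}/n\ge4^{-K}/n$. Therefore
\[
\E\Delta\ge\frac mn\Big(\frac{4^{-K}}{4\omega c}-6K\delta-C_\delta\kappa\Big).
\]
Taking $\delta$ and then $\kappa$ small proves the first claim. The second follows from Lemma~\ref{lem:theta}. \qed

\section{Empirical Forgetting}\label{app:ef}
\begin{proof}[Proof of Theorem~\ref{thm:ef}]
For $s\in I_\tau$, the conditional mean of $W_s-W_{s-1}$ given the data and the past is $-\eta_s\nabla R_{S_\tau}(W_{s-1})$. Hence
\[
\Eb+\Gb=\frac1{T-1}\sum_{i<T}\sum_{s>iN}\E\big[R_{S_i}(W_s)-R_{S_i}(W_{s-1})-\langle\nabla R_{S_i}(W_{s-1}),W_s-W_{s-1}\rangle\big].
\]
By smoothness, each bracket has absolute value at most $\beta L^2\eta_s^2/2$. This proves the first claim.

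For the second, let $f(w;\xi)=V(w-\xi)$ with $V$ from Appendix~\ref{app:lower}, and let $W_0=0$. Let task $\tau$ be the point mass at $\xi_\tau$, where $\xi_1=0$ and $\xi_\tau=(-1)^\tau$ for $\tau\ge2$. All gaps vanish. The update is $W_s=W_{s-1}+\omega\eta_s(\xi_\tau-W_{s-1})$, which stays in $[-1,1]$. Every risk is quadratic there, so
\[
\Eb+\Gb=\frac{\omega^3}{2(T-1)}\sum_{\tau=2}^T(\tau-1)\sum_{s\in I_\tau}\eta_s^2(W_{s-1}-\xi_\tau)^2 .
\]

Under ID, let $\lambda=\prod_{t\le N}(1-\omega c/t)$ and $\alpha_\tau=\xi_\tau w_\tau$. Then $\alpha_1=0$ and $\alpha_\tau=1-\lambda-\lambda\alpha_{\tau-1}$, so $0\le\alpha_\tau\le1-\lambda$ by induction. Each task $\tau\ge2$ therefore starts at distance at least $1$ from $\xi_\tau$. The first steps of the tasks alone give $\Eb+\Gb\gtrsim T$.

Under CD, call task $\tau\ge2$ good if $|W_{s-1}-\xi_\tau|\ge1/2$ for all $s\in I_\tau$. During two consecutive tasks after the first, the iterate moves by at most $2\omega c\ln3<1/2$. Every point is at distance at least $1$ from one of $\pm1$. Hence task $2$ is good, and so is at least one of any two consecutive later tasks. A good task contributes at least $c^2/(8\tau N)$ to the outer sum. Thus $\Eb+\Gb\gtrsim\ln T/(TN)$.
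\end{proof}

\section{Forgetting in Expectation}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:dec} and Theorem~\ref{thm:ef},
\[
F_T\le-\Gb+Q_T+\frac1{T-1}\sum_{i<T}\big(|\gamma_{T,i}|+|\gamma_{i,i}|\big).
\]

(a) Theorem~\ref{thm:igg} bounds the IGG terms. Since $\cB(eNX,q)\ge e^{a/(1+2a)}\cB(X,q)$, the bounds of Theorem~\ref{thm:cgg}(a) sum geometrically to $C\cB(N(eN)^{T-1},\tilde d)/n$. Alternatively, Theorem~\ref{thm:gen}(a) with $\ell=T-1$ and $m=\ell N$ gives
\[
n\sum_{i<T}|\gamma_{T,i}|\le6\sqrt{d\Lambda(T-1)\min\{N,n\}} .
\]
This proves the displayed bound in (a). Since $\Theta_j\le\Theta_T$, every gap is $\lesssim\Theta_T(d\Lambda)/n$ in absolute value, which bounds $F_T-\Eb$ from above. Proposition~\ref{prop:lower} with $j=T$ bounds it from below.

(b) Theorem~\ref{thm:cgg}(b) bounds the sum of the CGG terms by
\[
\frac Cn\min\{\Theta_T(d\Lambda),\cB(TN,\tilde d)\}.
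\]
The same bound holds for $|\gamma_{1,1}|$, by the case $j=1$ of Appendix~\ref{app:gaps} and $\Theta_1\le\Theta_T$. For $i\ge2$, apply Theorem~\ref{thm:gen}(a) with $m=0$ to the run that starts at task $i$. This gives
\[
\sum_{i=2}^{T-1}|\gamma_{i,i}|\le\frac{2L^2}{\beta n}\sum_{i=2}^{T-1}\Big[\Big(\frac{i}{i-1}\Big)^a-1\Big]\lesssim\frac{\ln T}{n}.
\]
Evaluating \eqref{eq:theta} at $m=N\lceil\sqrt T\rceil$ gives $\Theta_T(1)\gtrsim T^{\min\{1/4,a/2\}}\gtrsim\ln T$. Since $\Theta_T(1)$ is at most both entries of the minimum, this sum is absorbed. We have proved \eqref{eq:main} and the upper bound in \eqref{eq:two}.

For the lower bound, put $A=\Theta_T(d/\ln d)/(Tn)$. By \eqref{eq:dec} and Theorem~\ref{thm:ef}, the problem in Proposition~\ref{prop:lower} has $F_T+\Gb\ge A/C-Q_T$. The problem in Theorem~\ref{thm:ef} has $F_T+\Gb\ge Q_T/C$. The larger of these two values is $\gtrsim A+Q_T$, which is the lower bound in \eqref{eq:two}. The last claim of the theorem is Lemma~\ref{lem:theta}.
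\end{proof}

\end{document}
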